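# Version Spaces, First-Order Clauses, and Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

Running Head: Generating the Strongest Unrefuted Clauses

## Abstract

This paper shows that the strongest first-order clauses left unrefuted by a body of data can be generated, without equivalent repetitions, in time quasi-polynomial in the size of the data and the number of clauses generated so far. The number of literals in a clause is bounded. Function symbols are allowed, and there is no bound on arity, on the depth of terms, or on the number of variables. The result applies both to version spaces of structural descriptions and to induction by refinement. Under the Exponential Time Hypothesis, the running time cannot be made polynomial. If the number of literals is part of the input, finding even the first clause is NP-hard.

## Keywords

- version space
- refinement
- subsumption
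- anti-unification
- dualization
- output-sensitive enumeration

## 1. Introduction

In this paper, I consider the cost of finding all the strongest first-order clauses that a body of data fails to refute. These clauses form the boundary of a version space (Mitchell, 1982). They are also what a refinement system looks for when it weakens a false axiom (Shapiro, 1981).

Kelly (n.d.) distinguished three obstacles to this task: testing a hypothesis, comparing two hypotheses, and meeting the same hypothesis again and again. The first two vanish when the number of literals is bounded. The third is present even for one function-free literal, whose instances form a partition lattice. Kelly asked whether the structure of the hypothesis space could keep the work in proportion to the number of hypotheses produced. He proved a level-by-level form of the search NP-complete, and he cautiously took this as evidence that little could be done. He also pointed out that the difficulty recurs in refinement systems, where clauses have several literals and may contain function symbols.

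I answer the question in this larger setting. For any fixed number of literals, the boundary can be generated in time quasi-polynomial in the input and the output. So the problem of deciding whether a boundary is complete is not coNP-hard, unless all of NP can be solved in quasi-polynomial time.

The procedure does not walk through the refuted hypotheses. It uses the boundary members already found to locate a missing one. Either the missing member can be reconstructed by a kind of majority vote among the known members, or a small alteration of one data item, or of the current upper bound, separates it from at least half of them. A second argument shows that equivalent and redundant formulations of clauses add only a polynomial factor to the number of hypotheses that must be found.

## 2. Clauses and Evidence

A *language* specifies finitely many signed predicates, function symbols and constants, together with $d\ge 0$ distinguished variables $x_1,\dots,x_d$, called *parameters*. Equality is not built in. A *hypothesis* is a clause of at most $w$ literals of the language, regarded as a set. Its variables other than the parameters are universally quantified. For $d=0$ a hypothesis is a candidate axiom. For $d>0$ it is the right-hand side of a universal structural description of a target predicate $T(x_1,\dots,x_d)$.

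A hypothesis $C$ *subsumes* $C'$ if $C\theta\subseteq C'$ for some substitution $\theta$ that fixes the parameters. Hypotheses are *equivalent* if each subsumes the other.[1]

The *evidence* consists of a finite set of literals, called *facts*, and a nonempty finite set of *positive examples*. As in Kelly's paper, variables in the evidence name objects. A positive example is a $d$-tuple of distinct such variables; for $d=0$ it is the empty tuple.[2] A hypothesis $C$ is *refuted* if some substitution sends $(x_1,\dots,x_d)$ to a positive example and sends each literal of $C$ to the complement of a fact. Any hypothesis that subsumes a refuted one is refuted.

The unrefuted hypotheses form the version space. Its boundary $\mathrm{SPEC}_w$ consists of the unrefuted hypotheses that are not strictly subsumed by any unrefuted hypothesis, taken up to equivalence. For example, let the language contain the positive predicate Even, the constant $0$ and the unary symbol $s$. Given the single fact $\neg\mathrm{Even}(s(0))$, the members of $\mathrm{SPEC}_1$ are

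$$\mathrm{Even}(0)\qquad\text{and}\qquad \mathrm{Even}(s(s(y))).$$

By negation, everything below applies equally to existential conjunctive descriptions, negative examples, and the boundary GEN.

## 3. Version Space Maintenance and Dualization

The boundary can be exponentially large, so running time must be measured against the output as well as the input. By this standard, a search that passes through the refuted hypotheses performs badly even if it never repeats itself. In a function-free language, the single fact $\neg P(e,\dots,e,e')$, with $r$ argument places, refutes one atom for every partition of $r-1$ places. Yet $\mathrm{SPEC}_1$ has only $r-1$ members.

Clausal discovery systems search in this top-down manner (De Raedt and Dehaspe, 1997). If the size of each literal is bounded as well as their number, there are only polynomially many clauses, and all can be tested (De Raedt and Džeroski, 1994). My concern is with literals of unbounded size.

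The corresponding problem in a boolean lattice is to list the minimal transversals of a hypergraph, and it is called *dualization*. Let $N$ be the combined size of input and output. Fredman and Khachiyan (1996) solved the problem in time $N^{o(\log N)}$. Kobayashi, Kurita and Wasa (2026) proved a superpolynomial lower bound under the Exponential Time Hypothesis (ETH), and a matching upper bound has since been announced (arXiv:2612.11633).

Quasi-polynomial procedures are also known for products of lattices of bounded width (Elbassioni, 2009) and for distributive lattices (Elbassioni, 2022). For implicitly presented lattices in general, testing whether a boundary is complete is coNP-complete (Babin and Kuznetsov, 2017; Defrain and Nourine, 2020). These results do not settle the present case. The instances of even one literal form an infinite, non-distributive order, and any two argument places can be tied together by a shared variable.

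Let $n\ge2$ be the size of the language and evidence, with arities written in unary and terms written out in full. All logarithms are to base two.

**Theorem 1:** *The set $\mathrm{SPEC}_w$ is finite, and every unrefuted hypothesis is subsumed by a member of it. There is a deterministic procedure that, given the language, the evidence and $w\ge1$, lists exactly one representative of each member. It produces its $i$th output, or halts after $i-1$ outputs, within*

$$N^{O(\log N)}\ \text{steps},\qquad\text{where } N=i\,(wn)^w,$$

*using space polynomial in $N$. The implied constants are absolute.*

The time is therefore quasi-polynomial in $n$ and $i$ for every fixed $w$, and even when $w$ grows polylogarithmically with $n$.

The next three sections contain the proof. The plan of either taking a majority vote or halving the list of known solutions comes from the boolean procedure of Boros and Makino (2009). The work here lies in finding a vote, and halving steps, that remain valid when subterms and variables are shared.

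## 4. The Order of Substitution Instances

In this section and the next there are no constants, and there are finitely many function symbols, each of positive arity. Constants and parameters are restored in Section 6.

A *pattern* is a tuple of terms. The patterns under discussion all have the same length, and patterns that differ by a renaming of variables are identified. Write $x\le y$ if $y=x\theta$ for some substitution $\theta$. The least pattern is a tuple of distinct variables.

Any two patterns have a greatest lower bound $x\wedge y$, their anti-unification (Plotkin, 1970; Reynolds, 1970). It is computed entry by entry, in polynomial time, by the rule

$$f(s_1,\dots,s_r)\wedge f(t_1,\dots,t_r)=f(s_1\wedge t_1,\dots,s_r\wedge t_r).$$

In every other case, $s\wedge t$ is a variable $z_{s,t}$ reserved for that pair of terms.

A *position* is a nonempty sequence of positive integers, addressing a subterm in the usual way. Write $\mathrm{Pos}(x)$ for the positions of $x$, $|x|$ for their number, and $x|_p$ for the subterm at $p$. If $x\le y$, then $\mathrm{Pos}(x)\subseteq\mathrm{Pos}(y)$, and each function symbol of $x$ stands at the same position in $y$. The *occurrence set* of a subterm is the set of positions at which it stands. For a set $Q$ of positions and a possibly empty sequence $s$, put $Qs=\{ps:p\in Q\}$.

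Suppose $Q\subseteq\mathrm{Pos}(x)$ and no member of $Q$ is a prefix of another. Then $x[Q\leftarrow t]$ is the result of putting the term $t$ at every position in $Q$. In this notation the variables of $t$ are always new to $x$.

There are two elementary ways to generalize a pattern $x$.

- **Split.** Take the occurrence set $Q$ of a variable, and a *division* $\{Q_1,Q_2\}$ of $Q$ into two nonempty parts. Form $x[Q_2\leftarrow z']$.
- **Prune.** Take a subterm $f(z_1,\dots,z_r)$ whose arguments are distinct variables that occur in $x$ only inside occurrences of this subterm. Call such a subterm *prunable*. If its occurrence set is $Q$, form $x[Q\leftarrow z']$.

Each operation strictly lowers the *rank*, defined as $|x|$ minus the number of distinct variables of $x$.

Fix a set $B$ of $m$ patterns. Call $x$ *refuted* if $x\le b$ for some $b\in B$. Let $\mathrm{Min}(B)$ be the set of minimal unrefuted patterns, and put

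$$k=1+\lfloor\log(m+1)\rfloor .$$

**Lemma a:**

1. *If $y<x$, then $y\le x'$ for some split or prune $x'$ of $x$.*
2. *In a member of $\mathrm{Min}(B)$, each variable occurs at most $k$ times.*
3. *Given an unrefuted pattern, a member of $\mathrm{Min}(B)$ below it can be found in polynomial time.*

*Proof:* (1) Write $x=y\theta$, and consider the list of terms $v\theta$, one for each variable $v$ of $y$. If some variable occurs twice in this list, rename one of these occurrences to obtain $\theta'$. Then $y\theta'$ is a split of $x$.

Otherwise, since $\theta$ is not a renaming, some term in the list is not a variable. It contains a subterm $f(z_1,\dots,z_r)$ whose arguments are variables, each occurring just once in the list. Replace that subterm by a new variable to obtain $\theta'$. Then $y\theta'$ is a prune of $x$.

(2) Let $x$ be unrefuted, and let $Q$ be the occurrence set of one of its variables. Suppose the splits given by two different divisions of $Q$ lie below the same $b\in B$. The map $p\mapsto b|_p$ is constant on each part of each division. Some part of the second division meets both parts of the first, so the map is constant on $Q$. This gives $x\le b$, a contradiction.

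Hence at most $m$ divisions of $Q$ give refuted splits. If $x$ is minimal, all $2^{|Q|-1}-1$ of them do, so $|Q|\le k$.

(3) Test all prunes. For each variable, test $m+1$ splits, or all of them if there are fewer. Move to an unrefuted result if there is one, and repeat. If there is none, the argument for (2) shows that every split was tested, so the pattern is minimal by (1). The rank bounds the number of moves. Q.E.D.

A pattern imposes equalities below its own leaves. If $a$ has the same variable at $p$ and at $q$, then every instance of $a$ agrees at $ps$ and $qs$, whenever these positions exist. The following definitions record these equalities.

A *bundle* of $a$ is a set $Os$, where $O$ is the occurrence set of a variable of $a$ and $s$ is any sequence, possibly empty. Distinct bundles are disjoint, since no variable position is a proper prefix of another. No bundle contains a position at which $a$ has a function symbol.

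Say that $a$ *respects* a set $Q$ if $Q$ is a union of bundles of $a$. Say that $a$ *bridges* a division $\{Q_1,Q_2\}$ if some bundle of $a$ meets both parts.

**Lemma b:** *Let $x\in\mathrm{Min}(B)$.*

1. *Suppose $x\le u$, and $Q$ is the occurrence set of a variable of $x$. Then $x\le u[Q\leftarrow z]$, and every $a\le u[Q\leftarrow z]$ respects $Q$.*
2. *For each division of such a set $Q$, there is a $b\in B$ with $x\le b[Q\leftarrow z]$ such that every unrefuted $a\le b[Q\leftarrow z]$ respects $Q$ and bridges the division.*
3. *Let $Q$ be the occurrence set of a prunable subterm of $x$ with head $f$. There is a $b\in B$ with $x\le b[Q\leftarrow f(z_1,\dots,z_r)]$ such that every unrefuted $a\le b[Q\leftarrow f(z_1,\dots,z_r)]$ has a function symbol at some position in $Q$.*

*Proof:* First observe that if $t=a\tau$, then $a$ respects the occurrence set of each variable of $t$. Indeed, each occurrence of that variable inside a term $v\tau$ contributes exactly one bundle of $a$.

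(1) Write $u=x\sigma$, and alter $\sigma$ to send the variable at $Q$ to $z$. The resulting instance of $x$ is $u[Q\leftarrow z]$. Now apply the observation.

(2) The split $x'$ given by the division $\{Q_1,Q_2\}$ is refuted, so $b=x'\sigma$ for some $b\in B$. Thus $b$ has one term $t_1$ throughout $Q_1$ and one term $t_2$ throughout $Q_2$. Sending the variable at $Q$ to $z$, and using $\sigma$ elsewhere, shows that $x\le b[Q\leftarrow z]$.

Suppose $a\tau=b[Q\leftarrow z]$. Then $a$ respects $Q$ by the observation. If $a$ does not bridge the division, each occurrence of $z$ in a term $v\tau$ contributes a bundle lying wholly in $Q_1$ or wholly in $Q_2$. Replace that occurrence by $t_1$ or $t_2$ accordingly. The new substitution sends $a$ to $b$, so $a$ is refuted.

(3) The prune $x'$ is refuted, so $b=x'\sigma$ for some $b\in B$, and $b$ has one term $t$ throughout $Q$. Send the arguments of the prunable subterm to $z_1,\dots,z_r$, and use $\sigma$ elsewhere. This shows that $x\le b[Q\leftarrow f(z_1,\dots,z_r)]$.

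Suppose the latter pattern equals $a\tau$, and $a$ has no function symbol at a position in $Q$. Then every occurrence of $f(z_1,\dots,z_r)$ in $a\tau$ lies within a substituted term $v\tau$. Replacing these occurrences by $t$ gives a substitution that sends $a$ to $b$, so $a$ is refuted. Q.E.D.

## 5. Finding a Missing Hypothesis

**Theorem 2:** *Suppose we are given the function symbols, the set $B$, a finite set $A$ of unrefuted patterns, and a pattern $u_0$, of total size $N$. In time $N^{O(\log N)}$ and polynomial space, one can find a member of $\mathrm{Min}(B)$ that lies below $u_0$ and above no member of $A$, or determine that none exists. The same holds with the bound $u_0$ omitted. Every member of $\mathrm{Min}(B)$ has size polynomial in the size of $B$, the arities, and the length of the tuples.*

*Proof of theorem:* I begin by defining the vote. Write $A_u=\{a\in A:a\le u\}$, and fix a pattern $u$ with $A_u\ne\emptyset$. The *cohesion* $\gamma(Q)$ of a finite nonempty set $Q$ of positions is defined as follows.

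- If $|Q|=1$, it is the fraction of the members of $A_u$ that respect $Q$.
- If $|Q|\ge2$, it is the minimum, over all divisions of $Q$, of the fraction of the members of $A_u$ that both respect $Q$ and bridge the division.

Call $Q$ *stable* if $\gamma(Q)>1/2$. In particular, more than half of $A_u$ respects any stable set.

**Lemma c:**

1. *Two stable sets that intersect are equal.*
2. *If $Q$ is stable, so is $Qs$ for every sequence $s$.*
3. *If $Q\subseteq\mathrm{Pos}(u)$ is stable, then $u$ has the same subterm at every position in $Q$.*
4. *For $0<\delta\le1$, a given position belongs to at most $k\,\delta^{-(k-1)}$ sets $Q$ with $|Q|\le k$ and $\gamma(Q)\ge\delta$.*

*Proof:* (1) Suppose $Q$ and $Q'$ are stable and intersect, with $Q\not\subseteq Q'$. More than half of $A_u$ bridges $\{Q\cap Q',\,Q\setminus Q'\}$, and more than half respects $Q'$. No pattern can do both.

(2) If $R$ is a bundle of $a$, so is $Rs$. Appending $s$ therefore preserves both respecting and bridging.

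(3) Otherwise, divide $Q$ into the positions carrying one chosen subterm and the remaining positions. No $a\le u$ bridges this division.

(4) Let $p$ be the position. Draw $a_1,\dots,a_{k-1}$ independently and uniformly from $A_u$. Put $R_0=\{p\}$, and obtain $R_j$ from $R_{j-1}$ by adding every bundle of $a_j$ that meets $R_{j-1}$.

Consider a set $Q$ of the kind being counted. Given that $R_{j-1}$ is a proper subset of $Q$, the pattern $a_j$ respects $Q$ and bridges $\{R_{j-1},Q\setminus R_{j-1}\}$ with probability at least $\delta$. In that event $R_{j-1}\subsetneq R_j\subseteq Q$. So $Q$ occurs among $R_0,\dots,R_{k-1}$ with probability at least $\delta^{k-1}$. At most $k$ sets occur in any outcome, so these probabilities sum to at most $k$. This proves the lemma.

Define $\mathrm{VOTE}(u)$ by descending each branch of $u$ from the top. At the first position that belongs to a stable set $Q\subseteq\mathrm{Pos}(u)$ with $|Q|\le k$, replace the subterm by a new variable $z_Q$. Leave a branch unchanged if it has no such position. By Lemma c(1), this is unambiguous.

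**Lemma d:** *Suppose $x\in\mathrm{Min}(B)$ and $x\le u$. Suppose also that*

*(I) the occurrence set of every variable of $x$ is stable, and*

*(II) for every prunable subterm of $x$, more than half of $A_u$ has a function symbol somewhere in its occurrence set.*

*Then $x=\mathrm{VOTE}(u)$.*

*Proof:* By (I) and Lemma a(2), the occurrence set of each variable of $x$ is a stable set with at most $k$ members. The function symbols of $x$ agree with those of $u$. It therefore suffices to show that no stable set contains a position at which $x$ has a function symbol.

Suppose a stable set $P$ contains such a position $p$. Choose $s$, possibly empty, so that

$$x|_{ps}=f(z_1,\dots,z_r),$$

where all the arguments are variables. Put $Q=Ps$. By Lemma c(2), the set $Q$ is stable, and so is $Qj$ for $j=1,\dots,r$.

The set $Qj$ meets the occurrence set of $z_j$, which is stable by (I). By Lemma c(1), $Qj$ is that occurrence set. Hence the variables $z_j$ are distinct, and $x$ has a function symbol at every position in $Q$. By Lemma c(3) and $x\le u$, this symbol is always $f$.

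Thus $f(z_1,\dots,z_r)$ stands at every position in $Q$, and its arguments occur nowhere else. It is prunable, with occurrence set $Q$. By (II), more than half of $A_u$ has a function symbol in $Q$. But more than half of $A_u$ respects $Q$ and so has none there. This contradiction proves the lemma.

Call a pattern a *witness* if it is unrefuted, lies below $u_0$, and lies above no member of $A$. This can be checked in polynomial time. Any member of $\mathrm{Min}(B)$ below a witness is itself a witness. By Lemma a(3), it therefore suffices to find any witness.

In the procedure below, $Q$ ranges over nonempty subsets of $\mathrm{Pos}(u)$ with at most $k$ members. A replacement that is undefined is skipped. The whole search stops when a witness is reported.

```
SEARCH(u)
  1. If A_u is empty, report u if it is a witness, and return.
  2. If VOTE(u) is a witness, report it.
  3. For each Q with γ(Q) ≤ 1/2, and each t in B ∪ {u}:
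        Set u' := u ∧ t[Q ← z];
        If |A_u'| ≤ γ(Q)·|A_u|, call SEARCH(u').
  4. For each Q throughout which u has one function symbol f,
     and for which Q1 is stable, and each b in B:
        Set u' := u ∧ b[Q ← f(z_1,...,z_r)];
        If |A_u'| ≤ |A_u|/2, call SEARCH(u').
```

Here $Q1$ is the set of first-argument positions under $Q$.

*Correctness.* Let $x\in\mathrm{Min}(B)$ be a witness. I show by induction on $|A_u|$ that SEARCH$(u)$ reports a witness whenever $x\le u\le u_0$. If $A_u$ is empty, then $u$ is a witness. Otherwise there are three cases.

- If (I) fails, let $Q$ be the occurrence set of a variable of $x$ with $\gamma(Q)\le1/2$. For $|Q|=1$, take $t=u$ and apply Lemma b(1). For $|Q|\ge2$, take a division attaining $\gamma(Q)$, and let $t$ be the pattern $b$ supplied by Lemma b(2). In both cases $x\le u'$ and $|A_{u'}|\le\gamma(Q)|A_u|$. Step 3 makes this call.
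- If (I) holds and (II) fails, let $Q$ be the occurrence set of an offending prunable subterm. Then $Q1$ is the occurrence set of a variable of $x$, so it is stable and has at most $k$ members. Lemma b(3) supplies a $b$ for which $x\le u'$ and $|A_{u'}|\le|A_u|/2$. Step 4 makes this call.
- If both conditions hold, step 2 reports $x$ by Lemma d.

*Running time.* Every call descending from SEARCH$(u_0)$ has $|u|\le\ell$, where $\ell=|u_0|$. Say that a call is *live* if its set $A_u$ is nonempty. Step 3 tries quasi-polynomially many sets $Q$, so the aim is to show that few of them give large live calls.

A live call from step 3 has $\gamma(Q)>0$. Assign it the level $j\ge1$ for which $2^{-j-1}<\gamma(Q)\le2^{-j}$. Since $2^{k-1}\le m+1$, Lemma c(4) bounds the number of such calls made directly by one parent by

$$(m+1)\,\ell k\,2^{(j+1)(k-1)}\le \ell k\,(m+1)^{j+2}.$$

Step 4 makes at most $\ell m$ calls, because distinct stable sets are disjoint. Assign these level 1. Put $M=2\ell k(m+1)^3$. Each call then has at most $M^j$ live children of level $j$, and each of them has $|A_{u'}|\le2^{-j}|A_u|$.

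Let $L(s)$ be the greatest number of live calls in a search starting below $u_0$ with $|A_u|\le s$. Then $L(s)=0$ for $s<1$, and

$$L(s)\le1+\sum_{j\ge1}M^jL(2^{-j}s).$$

Since $\sum_{j\ge1}3^{-j}=1/2$, induction gives $L(s)\le2(3M)^{\log s}$ for $s\ge1$. So there are $N^{O(\log N)}$ live calls.

A live call examines at most $\ell^k$ sets $Q$, each with at most $m$ divisions. Its own work, together with that of its children that are not live, takes time $\ell^kN^{O(1)}=N^{O(\log N)}$. The time bound follows. The sets $Q$ can be examined one at a time, and the recursion has logarithmic depth, so the space is polynomial.

*Omitting the bound.* By Lemma a(1), any pattern other than the least one has a split or a prune. By Lemmas a(2) and b, every $x\in\mathrm{Min}(B)$ therefore lies below one of the following *roots*:

- the least pattern;
- a pattern $b[Q\leftarrow z]$, with $b\in B$ and $|Q|\le k$;
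- a pattern $b[Q\leftarrow f(z_1,\dots,z_r)]$, with $b\in B$, $|Q|\le k$, and $f$ any function symbol.

There are $N^{O(\log N)}$ roots, and it suffices to search below each in turn. If $\rho$ is the largest arity, a root formed from $b$ has size at most $(\rho+1)|b|$. This proves the last assertion of the theorem. Q.E.D.

Taking $A$ to be the set of members already found, repeated use of Theorem 2 lists $\mathrm{Min}(B)$, or its part below $u_0$.

## 6. The Problem of Equivalent Formulations

Subsumption between clauses can permute and merge literals as well as substitute for variables. So a clause can be minimal among substitution instances and still be redundant. This section shows that such clauses are few and can be recognized.

*Proof of Theorem 1:* The first step is to encode clauses as patterns. The *skeleton* of a list of literals is its sequence of signed predicates. The empty clause is refuted, so only the skeletons of lengths $1,\dots,w$ matter, and there are at most $wn^w$ of them.

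Let $c_1,\dots,c_h$ be the constants. Encode a list of literals by writing all their arguments in order, appending

$$x_1,\dots,x_d,\ c_1,\dots,c_h,$$

and then regarding the constants as variables. Call a pattern *proper* if its last $d+h$ entries are distinct variables.

For a fixed skeleton, the codes are exactly the proper patterns. One code lies below another just when the second list is an instance of the first under a substitution that fixes the parameters. I identify a proper pattern, together with its skeleton, with the hypothesis it encodes.

For each skeleton $\pi$, form a set $B_\pi$ as follows. Take any list of complements of facts with skeleton $\pi$, allowing repetitions, and any positive example. Encode the list with the example in place of $x_1,\dots,x_d$. This gives at most $n^{w+1}$ patterns, all proper. A hypothesis with skeleton $\pi$ is refuted by the evidence exactly when its code lies below a member of $B_\pi$.

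Call the proper members of the sets $\mathrm{Min}(B_\pi)$ *candidates*. Every pattern below a proper pattern is proper. Hence every unrefuted list lies above a candidate with the same skeleton. By the size bound in Theorem 2, there are finitely many candidates, each of size polynomial in $wn$.

The search of Theorem 2 can be confined to candidates. Below a proper bound $u_0$ this is automatic. Without a bound, use only the proper roots. To see that no candidate is lost, consider the root that Lemma b supplies for it. For a split, $Q$ contains at most one appended position, which receives a new variable. For a prune, $Q$ contains none. In both cases the root is proper, as is the least pattern.

Next comes the bound on redundancy. If $x$ encodes a list of literals and $g=(g_1,\dots,g_j)$ is a sequence of indices into that list, let $x_g$ encode the list of its $g_1$th, ..., $g_j$th literals. A hypothesis $C$, written as a list of $j$ literals, subsumes $x$ exactly when $C\le x_g$ for some $g$ giving the same skeleton as $C$.

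**Lemma e:** *An unrefuted hypothesis subsumes at most $w^w$ candidates of any one skeleton. It therefore subsumes at most $K=w(wn)^w$ candidates altogether.*

*Proof:* Let $C$ be unrefuted, and suppose it subsumes candidates $x$ and $y$ of the same skeleton by means of the same sequence $g$. Anti-unification is computed entry by entry, so

$$C\le x_g\wedge y_g=(x\wedge y)_g.$$

Thus $C$ subsumes $x\wedge y$, which is therefore unrefuted. Minimality of $x$ and $y$ gives $x=x\wedge y=y$. There are at most $w^w$ sequences $g$. This proves the lemma.

**Lemma f:** *Given a candidate $x$, a member of $\mathrm{SPEC}_w$ that subsumes it can be found in time $K^{O(\log K)}$ and space polynomial in $K$.*

*Proof:* Subsumption between candidates can be tested by at most $w^w$ matchings.

For each sequence $g$ of at most $w$ indices into $x$, use Theorem 2 to list the candidates below $x_g$, one at a time. Each of them subsumes $x$. If one appears that $x$ does not subsume, replace $x$ by it and start again. By Lemma e, each listing ends or is interrupted after at most $w^w+1$ uses of Theorem 2, all on inputs of size $K^{O(1)}$.

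The successive values of $x$ are distinct candidates, and the current value subsumes all of them. By Lemma e there are at most $K$ such values. This gives the time and space bounds.

Suppose that no listing is interrupted, and let $C$ be any unrefuted hypothesis that subsumes $x$. Then $C\le x_g$ for some $g$, and some candidate $y$ lies below $C$. This $y$ was listed, so $x$ subsumes $y$ and hence $C$. Thus $x$ belongs to $\mathrm{SPEC}_w$. This proves the lemma.

The procedure of Theorem 1 keeps a pool of candidates for each skeleton.

```
GENERATE
  Start with all pools empty;
  While Theorem 2 finds a candidate x that is not in its pool:
     Add x to its pool;
     By Lemma f, find a member C of SPEC_w that subsumes x;
     Output C unless it is equivalent to an earlier output.
```

Every output belongs to $\mathrm{SPEC}_w$, and no two outputs are equivalent. The procedure halts because there are finitely many candidates. At that point every candidate, and hence every unrefuted hypothesis, is subsumed by an output. So every member of $\mathrm{SPEC}_w$ has been represented.

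After each round, every pooled candidate is subsumed by an output. By Lemma e, at most $(i-1)K$ rounds are completed before the $i$th output is produced or the procedure halts. Each round tries at most $wn^w$ skeletons, and each use of Theorem 2 has input of size $(iK)^{O(1)}$. Since $iK\le N^2$, the stated bounds follow. Q.E.D.

There is no conflict with Kelly's NP-completeness theorem. His PLUCCS problem asks for a partition that meets a prescribed bound on its level. GENERATE imposes no order by level on its outputs, and so it never has to answer that question.

## 7. Limits to Improvement

Theorem 1 has a superpolynomial running time, and the number of literals appears in the exponent. Under standard assumptions, neither feature can be removed.

**Theorem 3:**

1. *Assuming ETH, the time in Theorem 1 cannot be reduced to $N^{o(\sqrt{\log N/\log\log N})}$. This holds even for $w=1$ and one predicate, with no function symbols, constants or parameters.*
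2. *If $w$ is part of the input, written in unary, it is NP-hard to produce even one member of $\mathrm{SPEC}_w$. This holds for a single binary predicate.*

*Proof:* (1) I use the following theorem of Kobayashi, Kurita and Wasa (2026). Assuming ETH, no algorithm decides in time $S^{o(\sqrt{\log S/\log\log S})}$ whether a given family $\mathcal L$ is the family of all minimal transversals of a given hypergraph $\mathcal H$. Here $S$ is their total size.

The reduction uses Kelly's device of pairing argument places. Let $\mathcal H$ have vertices $1,\dots,v$ and at least one edge. Take one positive predicate $P$ of arity $2v$. For each edge $H$, include a fact $\neg P(e_1,\dots,e_{2v})$ in which $e_{2j-1}=e_{2j}$ for $j\notin H$, and no other arguments coincide.

An atom that identifies places from different pairs is unrefuted. Any other atom corresponds to a set of pairs, and it is unrefuted exactly when that set meets every edge. So $\mathrm{SPEC}_1$ consists of the $\binom{2v}{2}-v$ single identifications across pairs, together with the minimal transversals.

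Run the generating procedure until it halts or produces $|\mathcal L|+\binom{2v}{2}-v+1$ outputs, and compare the result with $\mathcal L$. This decides the question, with $N$ polynomial in $S$.

(2) Given a simple graph $G$ and an integer $t\ge2$, put $w=\binom t2$. Take one positive binary predicate $P$. Include the facts $\neg P(e,e')$ and $\neg P(e',e)$ for every edge $\{e,e'\}$.

Every clause subsumes the unrefuted clause $\{P(y,y)\}$. Every clause containing a *loop*, that is, a literal $P(z,z)$, is equivalent to it.

A loop-free clause with at most $w$ literals has a $t$-colorable underlying graph, since a graph that needs $t+1$ colors has at least $\binom{t+1}{2}$ edges. If $G$ has a clique of size $t$, all such clauses are refuted. The sole member of $\mathrm{SPEC}_w$ then contains a loop.

If $G$ has no such clique, the clause $\{P(y_j,y_{j'}):1\le j<j'\le t\}$ is unrefuted and strictly subsumes $\{P(y,y)\}$. No member of $\mathrm{SPEC}_w$ then contains a loop. Thus any one member decides the clique problem. Q.E.D.

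## 8. Applications to Refinement with Other Tests

A refinement system may reject a clause for reasons other than a recorded counterinstance. It may consult a background theory or a teacher, or it may tolerate a certain number of exceptions. Theorem 2 still applies to the search through substitution instances, provided that every generalization of a rejected pattern is rejected. The argument is the "dualize and advance" scheme, which Gunopulos et al. (2003) developed for hypotheses representable as sets.

**Corollary:** *Let $u_0$ be a pattern, and let such a test be given as an oracle on the patterns below $u_0$. Let $A^*$ be the set of minimal accepted patterns and $B^*$ the set of maximal rejected ones. Both sets can be generated with at most*

$$|A^*|+(|u_0|+1)^3\,|B^*|$$

*tests, in time $S^{O(\log S)}$, where $S=|u_0|+|A^*|+|B^*|$.*

*Proof:* Maintain $A\subseteq A^*$ and $B\subseteq B^*$, both initially empty. Use Theorem 2 to find $x\in\mathrm{Min}(B)$ below $u_0$ and above no member of $A$. If there is none, every pattern below $u_0$ lies above a member of $A$ or below a member of $B$, and both sets are complete.

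Otherwise test $x$. If it is accepted, it is a new member of $A^*$, since each of its strict generalizations lies below a member of $B$.

If it is rejected, specialize it for as long as it remains rejected and below $u_0$. Each step either identifies two variables or replaces a variable by a function symbol applied to new variables. Any substitution other than a renaming begins with such a step, so the process ends at a member of $B^*$. This member is new because it lies above $x$.

Each step raises the rank, so there are at most $|u_0|$ steps. At each stage there are at most $|u_0|^2$ alternatives to test. Every round adds a member to $A$ or $B$, and the bounds follow. Q.E.D.

## 9. Conclusion

For clauses with a bounded number of literals, the cost of finding the version space boundary is quasi-polynomial in the size of the data and the size of the boundary itself. Shared variables, nested terms, and equivalent formulations all enlarge the space that a refinement search traverses, but none of them forces that traversal.

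Two questions remain. The first is the exact exponent, which under ETH lies between the order of $\sqrt{\log N/\log\log N}$ and the order of $\log N$. The results here do not determine whether first-order boundaries are strictly harder than boolean ones within the quasi-polynomial range. The second is whether anything comparable holds for recursive clauses when they are compared by entailment in place of subsumption.

## References

M. A. Babin and S. O. Kuznetsov. (2017). Dualization in Lattices Given by Ordered Sets of Irreducibles. *Theoretical Computer Science,* 658. arXiv:1504.01145.

E. Boros and K. Makino. (2009). A Fast and Simple Parallel Algorithm for the Monotone Duality Problem. *Proceedings of ICALP 2009.*

O. Defrain and L. Nourine. (2020). Dualization in Lattices Given by Implicational Bases. *Theoretical Computer Science,* 814. arXiv:1901.07503.

L. De Raedt and L. Dehaspe. (1997). Clausal Discovery. *Machine Learning,* 26.

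L. De Raedt and S. Džeroski. (1994). First-Order jk-Clausal Theories Are PAC-Learnable. *Artificial Intelligence,* 70.

K. Elbassioni. (2009). Algorithms for Dualization over Products of Partially Ordered Sets. *SIAM Journal on Discrete Mathematics,* 23.

K. Elbassioni. (2022). On Dualization over Distributive Lattices. *Discrete Mathematics and Theoretical Computer Science,* 24(2).

M. L. Fredman and L. Khachiyan. (1996). On the Complexity of Dualization of Monotone Disjunctive Normal Forms. *Journal of Algorithms,* 21.

G. Gottlob. (1987). Subsumption and Implication. *Information Processing Letters,* 24.

D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen and R. S. Sharma. (2003). Discovering All Most Specific Sentences. *ACM Transactions on Database Systems,* 28.

K. T. Kelly. (n.d.). *Version Spaces, Structural Descriptions, and NP-Completeness.* Department of Philosophy, Carnegie Mellon University.

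Y. Kobayashi, K. Kurita and K. Wasa. (2026). An ETH-Based Quasipolynomial Lower Bound for Dualization. arXiv:2610.11473.

T. M. Mitchell. (1982). Generalization as Search. *Artificial Intelligence,* 18.

*Monotone Boolean Duality Testing in $N^{O(\sqrt{\log N/\log\log N})}$ Time.* (2026). arXiv:2612.11633.

G. D. Plotkin. (1970). A Note on Inductive Generalization. *Machine Intelligence,* 5.

J. C. Reynolds. (1970). Transformational Systems and the Algebraic Structure of Atomic Formulas. *Machine Intelligence,* 5.

E. Y. Shapiro. (1981). *Inductive Inference of Theories from Facts* (Research Report 192). Yale University, Department of Computer Science.

## Notes

[1] If the language admits no predicate with both signs, subsumption coincides with logical entailment (Gottlob, 1987). This includes Kelly's "simple" formulas. For recursive clauses, subsumption implies entailment, but the converse can fail.

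[2] Distinctness is automatic when $d\le1$. Examples with repeated or compound arguments can be handled by taking $d=0$ and treating $T$ as an ordinary predicate, so that hypotheses may also give $T$ such arguments.
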